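# Best of Both Worlds in Partial Monitoring with Multiple Optimal Actions: A Classification of Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite partial monitoring games and ask how small the regret on i.i.d. outcomes can be for an algorithm that is minimax optimal on adversarial outcomes. Existing best-of-both-worlds algorithms guarantee logarithmic regret, but only when the optimal action is unique. We determine the exponent of the regret at ties, for every globally observable game and every outcome distribution. In locally observable games ties are harmless: one algorithm has $O(\sqrt T)$ adversarial regret and $O(\log T/\Delta_{\min})$ regret at every distribution. In the remaining games, a linear-programming condition assigns each distribution a degree of 0, 1 or 2. The best regret is then at most polylogarithmic, $\Theta(T^{1/3})$, or $\Theta(T^{2/3})$, respectively, and a single algorithm attains all three rates with $O(T^{2/3})$ adversarial regret. In particular, the uniqueness assumption can be removed if and only if the game is locally observable.

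## 1 Introduction

We study partial monitoring, in which a learner takes an action in each of $T$ rounds and sees a signal that need not reveal its loss. The model includes bandits, feedback graphs and dynamic pricing. Among finite games that are neither trivial nor unlearnable, the minimax regret is $\Theta(\sqrt T)$ for locally observable (*easy*) games and $\Theta(T^{2/3})$ for the other (*hard*) games (Bartók et al., 2014; Lattimore and Szepesvári, 2020). When the outcomes are i.i.d. and the optimal action is unique, $O(\log T)$ regret is possible in both classes (Komiyama et al., 2015).

A best-of-both-worlds (BOBW) algorithm obtains both kinds of guarantee without knowing how the outcomes are generated. Tsuchiya et al. (2023) gave the first such algorithms for partial monitoring. Later work sharpened the stochastic regret to $O(\log T/\Delta_{\min})$ in easy games and $O(\log T/\Delta_{\min}^2)$ in hard games, where $\Delta_{\min}$ is the smallest positive gap (Tsuchiya et al., 2024; Tsuchiya and Ito, 2024).

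All of these stochastic bounds assume a unique optimal action. For multi-armed bandits the assumption is unnecessary (Ito, 2021). For partial monitoring it has, to our knowledge, been open when it can be removed and what the regret is when it cannot. The difficulty is that a robust learner must keep comparing the tied actions, and the comparison may require signals from suboptimal actions.

In this work, we settle both questions (see Table 1).

- **Easy games.** We remove the uniqueness assumption with no loss in the dependence on $T$ or $\Delta_{\min}$.
- **Hard games.** We define a degree $\nu(p)\in\{0,1,2\}$ for each distribution $p$. Among minimax optimal algorithms, the best regret at $p$ has exponent $\nu(p)/3$. The two polynomial rates are tight up to constants.
- **Logarithmic regret.** We obtain $O(\log T)$ regret at all *regular* distributions. These include every distribution with a unique optimal action and every full-support distribution of degree 0. In some games, no minimax optimal algorithm has $O(\log T)$ regret at all distributions of degree 0.

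*Table 1: Regret of Algorithm 1. The rows for hard games use $B=\log^3T$, with $p$ fixed and $T$ large. The lower bounds apply to every algorithm with $O(T^{2/3})$ worst-case regret.*

| Game | Distribution | Adversarial | Stochastic | Earlier stochastic bound for BOBW |
|---|---|---|---|---|
| Easy | any | $O(\sqrt T)$ | $O(\log T/\Delta_{\min})$ | same, with uniqueness |
| Hard | regular | $O(T^{2/3})$ | $O(\log T/\Delta_{\min}^2)$ | same, with uniqueness |
| Hard | degree 0, not regular | $O(T^{2/3})$ | $O(\log^3T)$ | $O(T^{2/3})$ |
| Hard | degree 1 | $O(T^{2/3})$ | $\Theta(T^{1/3})$ | $O(T^{2/3})$ |
| Hard | degree 2 | $O(T^{2/3})$ | $\Theta(T^{2/3})$ | $O(T^{2/3})$ |

**Techniques.** When the tied actions can be compared using their own signals, we run an adversarial algorithm on those actions alone. Otherwise we use duality to replace each loss difference by an observable upper bound. The degree describes what this bound needs from suboptimal actions: nothing, a term of zero variance, or a noisy term. Checking the bound to accuracy $T^{-1/3}$ then takes about $0$, $T^{1/3}$ or $T^{2/3}$ costly observations.

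Our checks are randomized tests, and a failed test hands control to a minimax algorithm. This architecture is due to Bubeck and Slivkins (2012). As in Auer and Chiang (2016), the negative regret accumulated against an eliminated action pays for testing it rarely. We implement this with a testing rate that follows a one-dimensional log-barrier update (cf. Wei and Luo, 2018).

**Related work.** The CBP algorithm of Bartók et al. (2012) has distribution-dependent bounds and adapts to easy regions of a hard game, but it requires i.i.d. outcomes. Sets of distributions with identical signals are central in Rustichini (1999) and Graves and Lai (1997). Our lower bound for degree 2 adapts the construction for hard games in Bartók et al. (2014). A learner restricted to the optimal arms appears as a benchmark in the analysis of Ito (2021).

## 2 Preliminaries

A game has actions $[k]$, outcomes $[d]$ with $d\ge2$, known losses $\ell_a:[d]\to[0,1]$, and known signal maps $\Phi_a:[d]\to\Sigma$. In round $t$ the learner picks $I_t$, suffers $\ell_{I_t}(x_t)$, and observes only $\Phi_{I_t}(x_t)$. The horizon $T$ is known.

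Let $\mathcal P$ be the simplex over $[d]$, and write $f(p)=\sum_xp_xf(x)$. Let $S_ap$ be the law of $\Phi_a(x)$ when $x\sim p$. Constants in our upper bounds depend only on the game, so we may assume that $T$ exceeds a constant depending on the game.

**The two settings.** In the adversarial setting, $x_1,\dots,x_T$ is an arbitrary fixed sequence, and
$$\mathrm{Reg}=\max_a\mathbb E\sum_{t=1}^T(\ell_{I_t}-\ell_a)(x_t).$$
In the stochastic setting, the outcomes are i.i.d. with unknown law $p$. Define the gaps $\Delta_a(p)=\ell_a(p)-\min_b\ell_b(p)$, the optimal set $U(p)=\{a:\Delta_a(p)=0\}$, and $\mathrm{Reg}(p)=\mathbb E\sum_t\Delta_{I_t}(p)$. Let $\Delta_{\min}$ be the smallest positive gap, or 1 if there is none. A bound on $\mathrm{Reg}$ for all sequences also bounds $\mathrm{Reg}(p)$.

**Observability.** For $W\subseteq[k]$, let $\mathcal L(W)$ be the space of functions of the form $f(x)=\sum_{c\in W}f_c(\Phi_c(x))$. We assume *global observability*: $\ell_a-\ell_b\in\mathcal L([k])$ for all actions $a,b$.

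The cell of $a$ is $\mathcal C_a=\{p:a\in U(p)\}$. Let $\Pi$ be the set of *Pareto* actions, whose cells have dimension $d-1$. Two Pareto actions $a,b$ are *neighbors* if $\mathcal C_a\cap\mathcal C_b$ has dimension $d-2$. For neighbors, put $N_{ab}=\{c:\mathcal C_c\supseteq\mathcal C_a\cap\mathcal C_b\}$.

The game is *locally observable*, or easy, if $\ell_a-\ell_b\in\mathcal L(N_{ab})$ for all neighbors. Otherwise it is hard. We set $R=\sqrt T$ in easy games and $R=T^{2/3}$ in hard games. The *subgame* $W$ is the game restricted to the actions in $W$.

We use the following facts about arbitrary finite games (Lattimore and Szepesvári, 2020, Chapter 37).

- **(F1)** Pareto cells cover $\mathcal P$. Pareto actions with different losses are joined by a path of neighbors. If $c\in N_{ab}$, then $\ell_c$ is a convex combination of $\ell_a$ and $\ell_b$.
- **(F2)** Suppose all loss differences between Pareto actions lie in $\mathcal L([k])$. For each sufficiently small $\eta>0$, there is a policy with regret $O(1/\eta+n\sqrt\eta)$ on every sequence of every length $n$. In locally observable games the bound is $O(1/\eta+n\eta)$.

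We call the policy of (F2) with $\eta=1/R$ the *base policy*.

**The degree of a distribution.** Let $X(p)$ be the set of outcomes $x$ such that, for every action $c$, the signal $\Phi_c(x)$ has positive probability under $S_cp$. Define
$$\mathcal Q(p)=\{q\in\mathcal P:S_aq=S_ap\ \text{ for all }a\in U(p)\},\qquad \mathcal Q_0(p)=\{q\in\mathcal Q(p):\operatorname{supp}q\subseteq X(p)\}.$$
Optimal actions cannot distinguish $p$ from the members of $\mathcal Q(p)$. The members of $\mathcal Q_0(p)$, in addition, never produce a signal that is impossible under $p$.

Call a set $Q\subseteq\mathcal P$ *decided* if a single $a\in U(p)$ satisfies $\ell_a(q)\le\ell_b(q)$ for all $b\in U(p)$ and $q\in Q$. The *degree* of $p$ is
$$\nu(p)=\begin{cases}0&\text{if }\mathcal Q(p)\text{ is decided},\\1&\text{if }\mathcal Q_0(p)\text{ is decided but }\mathcal Q(p)\text{ is not},\\2&\text{otherwise.}\end{cases}$$

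**Regular distributions.** For nonempty $A\subseteq\Pi$, let $\bar A$ be the set of actions that are optimal wherever all actions of $A$ are optimal. If the cells of $A$ have no common point, this means $\bar A=[k]$. A set $W$ is *self-observable* if $\ell_a-\ell_b\in\mathcal L(W)$ for all $a,b\in W\cap\Pi$.

Write $A_p=U(p)\cap\Pi$, so that $\bar A_p\subseteq U(p)$. We call $p$ *regular* if $\bar A_p$ is self-observable.

**Proposition 2.1.**

1. *Regular distributions have degree 0.*
2. *If the game is easy or $|U(p)|=1$, then $p$ is regular.*
3. *Let $p$ have full support. If all loss differences within $U(p)$ lie in $\mathcal L(U(p))$, then $p$ is regular. Otherwise $\nu(p)=2$.*
4. *Every hard game has a distribution of degree 2.*

This proposition and the two lemmas of Section 3 are proved in Appendix B.

## 3 Algorithms and Results

The algorithm eliminates actions in phases, tests each eliminated action at a low rate, and then plays among the survivors. We first describe its components.

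**Lemma 3.1.** *There is a constant $H\ge1$ such that the following hold for every nonempty $A\subseteq\Pi$.*

1. *If $\bar A$ is self-observable, the base policy of the subgame $\bar A$ has regret $O(R)$ on all sequences of length at most $T$.*
2. *In an easy game, there is a set $E$ with $\bar A\cap\Pi\subseteq E\subseteq\bar A$ such that all loss differences within $E$ lie in $\mathcal L(E)$. In particular, $\bar A$ is self-observable.*
3. *For every $p$, $\max_{c\in\bar A}\Delta_c(p)\le H\max_{a\in A}\Delta_a(p)$.*

In an easy game, let $E(A)$ be the set from part 2. In a hard game, let $E(A)=\bar A$ if $\bar A$ is self-observable, and $E(A)=[k]$ otherwise. In every case $A\subseteq E(A)$, and the loss differences within $A$ lie in $\mathcal L(E(A))$.

**Plans.** A *plan* for $A$ consists of a set $W$, a leader $a\in W$, functions $u_b\in\mathcal L(W)$ for $b\in A$, and a function $v\in\mathcal L([k])$ with nonnegative components $v_c$. These must satisfy
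$$\ell_a-\ell_b\le u_b+v\quad\text{on }[d],\text{ for every }b\in A.\tag{1}$$
The plan has degree 0 if all components of $v$ vanish, and degree 1 otherwise. Its *test functions* are $v$, the $u_b$, and the differences $\ell_c-\ell_a$ for $c\in W$. It is *valid* at $p$ if every test function has $f(p)\le0$.

**Lemma 3.2.** *There is a finite library of plans that contains, for every $p$ with $\nu(p)\le1$, a plan for $A_p$ that is valid at $p$ and has degree at most $\nu(p)$.*

**Probes.** A *probe* from $E$ plays a uniformly random $c\in E$. Its *reading* of a function $f\in\mathcal L(E)$ is $Y=|E|f_c(\Phi_c(x_t))$, which has mean $f(x_t)$. We use finitely many pairs $(f,E)$ and fix a representation for each. Let $M\ge1$ bound all readings in absolute value, and put
$$n(\epsilon)=\lceil24M^2\epsilon^{-2}\log T\rceil.$$

**Audits.** An *audit* has a target $f$, a probing set $E$, a margin $Z$ and a rate $\gamma$. Each round is given to at most one running audit, and each audit receives it with probability equal to its current rate. The chosen audit probes from $E$ and updates $Z\leftarrow Z-Y/\gamma$. A round given to no audit is *free*. There are three kinds of audit.

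| Kind | Initial margin | Rate | Raises an alarm when |
|---|---|---|---|
| Elimination, accuracy $\epsilon$ | $R$ | $\kappa/Z$, where $\kappa=4M^2/\epsilon$ | $Z<3k\kappa$, or it has made $n(\epsilon)$ probes |
| Level $z$ | $z$ | $4M^2T\log T/z^2$ | $Z<0$ |
| Support | $0$ | $1/R$ | $Z<0$ |

At most $3k$ audits will run, each with rate at most $1/(3k)$, so the assignment of rounds is well defined.

---

**Algorithm 1.** In hard games, the input is a budget $B\in[\log^3T,T^{2/3}]$. Steps 1–3 use only free rounds. At the first alarm, stop all steps and audits, and run a fresh base policy for the whole game.

1. Set $A=\Pi$ and $\epsilon=1$. In an easy game, a phase is *affordable* if $\epsilon\,n(\epsilon)\le R$. In a hard game, it is affordable if $n(\epsilon)\le B$, or if $\bar A$ is self-observable and $n(\epsilon)\le R$. While the next phase is affordable:
   - Run a phase of $n(\epsilon)$ probes from $E(A)$.
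   - If the average reading of $\ell_a-\ell_b$ is below $-2\epsilon$ for some distinct $a,b\in A$, choose one such pair. Remove $b$ and set $\pi(b)=a$. Start an elimination audit of $\ell_a-\ell_b$ with this phase's accuracy and probing set.
   - If there is no such pair, halve $\epsilon$.
2. If $\bar A$ is self-observable, run the base policy of the subgame $\bar A$.
3. Otherwise, make $\lceil B\rceil$ probes from $[k]$. Accept a library plan for $A$ if all its test functions have average reading at most $\theta=M\sqrt{24\log T/B}$. If none is accepted, raise an alarm. Otherwise take an accepted plan of least degree, play its leader $a$ from now on, and start:
   - a level-$R$ audit of each $u_b$, probing from $W$;
   - a level-$(T/\log T)$ audit of each $\ell_c-\ell_a$ with $c\in W$, probing from $[k]$;
   - if the plan has degree 1, a support audit of $v$, probing from $[k]$.

*Guard (easy games only).* Call each phase and each elimination audit a *stream*. A stream with accuracy $\epsilon$ and probing set $E$ keeps the running sum of its readings of each loss difference within $E$. It raises an alarm if one of these sums exceeds $(6H+1)\epsilon\,n(\epsilon)$ in absolute value.

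---

**Main results.** We begin with easy games.

**Theorem 3.3.** *In an easy game, Algorithm 1 has $\mathrm{Reg}=O(\sqrt T)$ on every sequence and $\mathrm{Reg}(p)=O(\log T/\Delta_{\min})$ for every $p$.*

This matches the stochastic dependence on $T$ and $\Delta_{\min}$ in Tsuchiya et al. (2024), for any number of optimal actions. Their bounds are explicit in the size of the game and also cover corrupted outcomes, which ours do not.

**Theorem 3.4.** *In a hard game, Algorithm 1 has $\mathrm{Reg}=O(T^{2/3})$ on every sequence. Moreover, for a constant $C$ depending on the game and a constant $C_p$ depending also on $p$:*

1. *If $p$ is regular and $B\Delta_{\min}^2\ge C\log T$, then $\mathrm{Reg}(p)=O(\log T/\Delta_{\min}^2)$.*
2. *If $B\ge C_p\log T$, then $\mathrm{Reg}(p)=O(B)$ when $\nu(p)=0$, and $\mathrm{Reg}(p)=O(B+T^{1/3})$ when $\nu(p)=1$.*

Taking $B=\log^3T$ gives the upper bounds in Table 1. Taking $B=T^{2/3}$ gives part 1 at every regular $p$ with no condition on the gap, since the adversarial bound covers smaller gaps. The next theorem shows that the exponents cannot be improved.

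**Theorem 3.5.** *For every $p$ there is $\alpha>0$ with the following property. Suppose an algorithm has $\mathrm{Reg}(q)\le\bar R$ for all $q$, where $1\le\bar R\le\alpha T$. If $\nu(p)\ge1$, then*
$$\mathrm{Reg}(p)\ge\alpha\min\{(T/\bar R)^{\nu(p)},\,T\}.$$
*If no action is optimal throughout $\mathcal Q(p)$, then $\mathrm{Reg}(p)\ge\alpha\log(T/\bar R)$.*

By Proposition 2.1(4) and Theorems 3.3 and 3.5, a minimax optimal algorithm can have logarithmic regret at every distribution exactly when the game is easy.

**Examples.** In dynamic pricing, prices $a$ and valuations $x$ lie in $[k]$, and the signal is $\mathbb 1\{x\ge a\}$. Up to scaling, the loss is $x-a$ after a sale and a fixed constant otherwise. Let $a<b$ be successive optimal prices. Functions in $\mathcal L(U(p))$ are constant on $[a,b)$, whereas $\ell_a-\ell_b$ is strictly increasing there and constant on either side. Hence a full-support $p$ is regular if its optimal prices are consecutive integers, and has degree 2 otherwise.

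For degree 1, take outcomes $\{0,1,2\}$ and losses
$$\ell_1=(0,1,0),\qquad\ell_2=(0,0,1),\qquad\ell_3=(1,1,1).$$
Let action 3 reveal the outcome and the other actions reveal nothing. The point mass $p^0$ at outcome 0 has $\mathcal Q(p^0)=\mathcal P$ and $\mathcal Q_0(p^0)=\{p^0\}$, so it has degree 1.

Now let action 2 reveal whether the outcome is 1. Then $\mathcal Q(p^0)=\{q:q_1=0\}$, and $p^0$ has degree 0 but is not regular. This modified game shows why Theorem 3.4 treats regular distributions separately.

**Theorem 3.6.** *In the modified game, let $p^\delta=(1-\delta,0,\delta)$ for $0<\delta\le1/2$. It has a unique optimal action and $\Delta_{\min}=\delta$. If an algorithm has $\mathrm{Reg}(q)\le\bar R$ for all $q$, with $1\le\bar R\le T/32$, then*
$$\mathrm{Reg}(p^\delta)\ge\frac{\delta T}{64\bar R}\exp\big(-8\delta\,\mathrm{Reg}(p^0)\big).$$

Take $\bar R=O(T^{2/3})$. Then $O(\log T)$ regret at $p^0$ forces polynomial regret at $p^\delta$ for every small fixed $\delta$. The choice $\delta=1/(2+\mathrm{Reg}(p^0))$ also shows that, for polylogarithmic $B$, some condition on the gap is necessary in Theorem 3.4(1).

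## 4 Analysis

Here we prove Theorems 3.3 and 3.4. The lower bounds are proved in Appendix A.

Let $\tau$ be the last round before an alarm takes effect, or $T$ if there is no alarm. We use the word *stream* in both classes of games. We will repeatedly use the following count:

> **(S)** There are at most $k$ phases that remove an action, at most $k$ elimination audits, and at most one other phase for each dyadic accuracy.

Two properties of audits drive the analysis. The first holds for arbitrary outcomes.

**Lemma 4.1.** *Fix the outcome sequence and condition on the history when an audit starts. Let $J$ consist of all rounds from its start through $\tau$. Then $\mathbb E\sum_{t\in J}f(x_t)$ is at most $R$ for an elimination audit, at most $2z$ for a level-$z$ audit with $z\le T$, and at most $MR$ for a support audit.*

*Proof.* In each round of $J$, the conditional expected change of $Z$ is $-f(x_t)$. Optional stopping gives
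$$\mathbb E\sum_{t\in J}f(x_t)=Z_{\rm start}-\mathbb EZ_\tau.\tag{2}$$
An elimination audit multiplies $Z$ by $1-Y/\kappa\ge3/4$ at each probe, so $Z_\tau>0$. For the other audits, $Z_\tau\ge-M/\gamma$. Finally, $M/\gamma\le z$ for a level audit and $M/\gamma=MR$ for a support audit. ∎

The second property bounds false alarms.

**Lemma 4.2.** *Let the outcomes be i.i.d. with law $p$, and condition on the history when the audit or stream starts.*

1. *An elimination audit with $f(p)\le-\epsilon$ meets one of its two tabulated alarm conditions with probability $O(1/(\epsilon R))$.*
2. *A level-$z$ audit with $z\le T$ and $f(p)\le0$ raises an alarm with probability at most $1/T$.*
3. *A support audit with $v(p)\le0$ almost surely raises no alarm.*
4. *If all actions in a stream's probing set have gap at most $6H\epsilon$, its guard raises an alarm with probability at most $2k^2T^{-12}$.*

*Proof.* (1) Put $\rho=\epsilon^2/(8M^2)$. Since $(1-y)^{-1}\le1+y+2y^2$ for $|y|\le1/2$, each probe satisfies
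$$\mathbb E\frac1{1-Y/\kappa}\le1-\frac\epsilon\kappa+\frac{2M^2}{\kappa^2}=1-\rho.$$
Let $N_t$ count the audit's probes. Then $e^{\rho N_t}/Z_t$, stopped at $\tau$, is a supermartingale with initial value $1/R$. Markov's inequality gives $\Pr(Z_\tau<3k\kappa)\le3k\kappa/R$.

Identity (2) also holds for i.i.d. outcomes and gives $\mathbb EZ_\tau\le R+T$. By the Cauchy–Schwarz inequality,
$$\mathbb Ee^{\rho N_\tau/2}\le\sqrt{\mathbb E[e^{\rho N_\tau}/Z_\tau]\;\mathbb EZ_\tau}\le\sqrt{2T}.$$
As $\rho\,n(\epsilon)/2\ge\frac32\log T$, we obtain $\Pr(N_\tau\ge n(\epsilon))\le\sqrt2/T$.

(2) Let $D_t$ be the sum of the readings. An alarm requires $D_t>\gamma z$. For $\lambda=z/(2M^2T)\le1/M$, the conditional mean of $e^{\lambda(D_t-D_{t-1})}$ is at most $1+\gamma\lambda^2M^2$. The maximal inequality for nonnegative supermartingales bounds the alarm probability by
$$\exp(-\lambda\gamma z+T\gamma\lambda^2M^2)=1/T.$$

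(3) The readings are nonnegative and have mean at most zero, so they vanish almost surely.

(4) The assignment of a round is independent of its outcome. The readings of a fixed $f$ in a stream therefore form an initial segment of an i.i.d. sequence $Y_1,Y_2,\dots$. Hoeffding's maximal inequality gives
$$\Pr\Big(\max_{j\le n(\epsilon)}\Big|\sum_{i\le j}(Y_i-f(p))\Big|>\epsilon\,n(\epsilon)\Big)\le2T^{-12}.\tag{3}$$
Each guarded difference has $|f(p)|\le6H\epsilon$, and a union bound finishes the proof. ∎

### Adversarial Regret

Fix the sequence and a best action $a^\star$, which we may take in $\Pi$ by (F1). Define a moving comparator $a_t$. It starts at $a^\star$, and whenever its current value $b$ is removed it becomes $\pi(b)$. Thus $a_t$ is predictable, always lies in the current set $A$, and changes fewer than $k$ times. We split the regret as
$$\mathbb E\sum_{t\le\tau}(\ell_{I_t}-\ell_{a_t})(x_t)+\mathbb E\sum_{t\le\tau}(\ell_{a_t}-\ell_{a^\star})(x_t)+\mathbb E\sum_{t>\tau}(\ell_{I_t}-\ell_{a^\star})(x_t).$$

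The third term is $O(R)$ by (F2). In the second term, $\ell_{a_t}-\ell_{a^\star}$ is the sum of the targets of the audits that started when the comparator changed. Whether an audit is of this kind is determined when it starts. Lemma 4.1 therefore bounds the term by $kR$. We bound the first term according to the type of round.

**Rounds in streams.** In a hard game, every stream has $n(\epsilon)\le R$. By (S), the streams occupy $O(R)$ rounds in total.

In an easy game, suppose round $t$ belongs to a stream with probing set $E$. Since $A$ only shrinks, $a_t\in E$. Given the past and the assignment of the round, $(\ell_{I_t}-\ell_{a_t})(x_t)$ has the same mean as the average, over $c\in E$, of the readings of $\ell_c-\ell_{a_t}$.

Split the stream into at most $k$ pieces on which $a_t$ is constant. The guard bounds the sum of these averages over the stream, on every sample path, by
$$2k\big((6H+1)\epsilon\,n(\epsilon)+M\big)=O(\epsilon\,n(\epsilon)).$$
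Every stream has $\epsilon\,n(\epsilon)\le R$, and $\epsilon\,n(\epsilon)=\Theta(\log T/\epsilon)$. By (S), the total is $O(R)$.

**Free rounds in Step 2.** Condition on the history when this step starts and on all the randomness of the audits. The audits do not use the base policy's actions or observations. Hence $\tau$ and the free rounds are now fixed, and the base policy faces a fixed sequence. The comparator is also fixed and lies in $\bar A$. Lemma 3.1(1) gives $O(R)$.

**Step 3.** Here $R=T^{2/3}$, and selecting the plan takes $O(R)$ rounds. Condition on the history when a plan starts. Let $a$ be its leader and $b\in A$ the final comparator. By (1) and Lemma 4.1, the sum of $(\ell_a-\ell_b)(x_t)$ from this time through $\tau$ has mean at most $(2+M)R$.

It remains to bound the sum of $(\ell_{I_t}-\ell_a)(x_t)$ over the same rounds. Free rounds contribute zero, and elimination audits contribute $O(R)$. The support audit and the audits of $\ell_c-\ell_a$ take $O(T^{1/3}+\log^3T)$ rounds in expectation.

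Each remaining audit probes from $W$ at the constant rate $\gamma=4M^2T^{-1/3}\log T$. Applying Lemma 4.1 to the audits of $\ell_c-\ell_a$, its contribution is
$$\frac\gamma{|W|}\sum_{c\in W}\mathbb E\sum_t(\ell_c-\ell_a)(x_t)\le\gamma\cdot\frac{2T}{\log T}=8M^2R.$$
This proves $\mathrm{Reg}=O(R)$ in both theorems.

### Stochastic Regret

Fix $p$. Let $\epsilon_*$ be the largest power of two with $3\epsilon_*<\Delta_{\min}$, so that $\epsilon_*\ge\Delta_{\min}/6$.

We may assume that every phase with $\epsilon\ge\epsilon_*$ is affordable. In hard games this follows from the hypotheses, for large enough $C$ and $C_p$. If it fails in an easy game, then $R=O(\log T/\Delta_{\min})$ and the adversarial bound already proves the claim.

Let $\mathcal G$ be the event that the averages used in every completed phase are within $\epsilon$ of their means, and those in Step 3 are within $\theta$. Hoeffding's inequality, as in (3), gives $\Pr(\mathcal G^c)=O(1/T)$. On $\mathcal G$, induction over the phases shows the following.

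- No optimal action is removed, and every elimination audit has $f(p)\le-\epsilon$.
- When $\epsilon$ is about to be halved, every action in $A$ has gap at most $3\epsilon$. Hence the gaps in $A$ are at most $6\epsilon$ during a phase of accuracy $\epsilon$. In easy games, Lemma 3.1(3) bounds the gaps in its probing set by $6H\epsilon$.
- Once $\epsilon<\epsilon_*$, we have $A=A_p$. In particular, every elimination audit has accuracy at least $\epsilon_*$.

The hypotheses of Lemma 4.2 are determined when a stream starts, so we can take a union bound over the streams that satisfy them. The probability that $\mathcal G$ holds and a stream raises an alarm is therefore $O(1/(\epsilon_*R))$. The conditional expected regret after an alarm is $O(R)$. These alarms and the event $\mathcal G^c$ together contribute $O(1/\Delta_{\min})$.

On $\mathcal G$, a stream with accuracy $\epsilon$ has regret at most $n(\epsilon)$. In an easy game its regret is at most $6H\epsilon\,n(\epsilon)$. By (S), the streams with $\epsilon\ge\epsilon_*$ contribute
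$$O(\log T/\Delta_{\min})\ \text{ in easy games},\qquad O(\log T/\Delta_{\min}^2)\ \text{ in hard games}.\tag{4}$$

**Regular distributions.** On $\mathcal G$, the later phases and Step 2 play only actions in $\bar A_p\subseteq U(p)$, and so have no regret. This proves Theorem 3.4(1), and hence part 2 for regular $p$. By Proposition 2.1(2), it also proves Theorem 3.3.

**Other distributions with $\nu(p)\le1$.** Now $\bar A_p$ is not self-observable. On $\mathcal G$, the later phases have $n(\epsilon)\le B$, so they and the plan selection take $O(B)$ rounds.

Every valid plan is accepted, and every test function of an accepted plan has mean at most $2\theta$. The library is finite. For large enough $C_p$, every positive mean of a test function at $p$ therefore exceeds $2\theta$, and only valid plans are accepted. By Lemma 3.2, the algorithm selects a valid plan of degree at most $\nu(p)$.

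By (1) and validity, its leader is optimal. Validity then gives $W\subseteq U(p)$. Thus the free rounds and the audits of the $u_b$ have no regret.

The audits of $\ell_c-\ell_a$ take $O(\log^3T)$ rounds in expectation. The support audit is present only if $\nu(p)=1$, and takes at most $T/R=T^{1/3}$ rounds in expectation. By Lemma 4.2, the plan's audits raise an alarm with probability $O(1/T)$. Adding (4), which is $O(B)$, proves Theorem 3.4(2). ∎

## 5 Conclusions

We have determined the exponent of the stochastic regret that is compatible with minimax optimality, at every distribution of every finite globally observable game. Ties are harmless in easy games. In hard games, their cost depends on what must be learned from suboptimal actions in order to compare the tied ones.

Our results leave several questions open:

1. the exact rate within degree 0, including when bounded regret is possible;
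2. polynomial dependence on the size of the game, since our constants are not explicit and the library can be exponentially large;
3. guarantees for corrupted outcomes and for an unknown horizon.

## Appendix A: Proofs of the Lower Bounds

### A.1 Proof of Theorem 3.5

Write $U=U(p)$ and let $N$ count the plays outside $U$, so that $\mathrm{Reg}(p)\ge\Delta_{\min}\mathbb E_pN$. If $\mathbb E_pN\ge T/(2k)$, both claims hold for small $\alpha$. Assume otherwise.

Let $F_a$ be the event that $a$ is played at least $T/k$ times. Some $F_a$ always occurs. By Markov's inequality, the union of the $F_a$ with $a\notin U$ has probability at most $1/2$ under $p$. Hence $\Pr_p(F_a)\ge1/(2k)$ for some $a\in U$.

Let $q=(1-s)p+sq_a$, where $q_a\in\mathcal Q(p)$ and $s\in(0,1)$ will be chosen so that $\Delta_a(q)>0$. The regret guarantee gives $\Pr_q(F_a)\le k\bar R/(T\Delta_a(q))$.

Actions in $U$ have the same signal laws under $p$ and $q$. The chain rule for relative entropy, data processing, and the bound $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$ on binary relative entropy give
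$$\mathbb E_pN\cdot\max_c\mathrm{KL}(S_cp\,\|\,S_cq)\ge\frac1{2k}\log\frac{T\Delta_a(q)}{k\bar R}-\log2.\tag{5}$$
Since $q\ge(1-s)p$, each divergence on the left is at most $-\log(1-s)$.

*Degree 1.* As $\mathcal Q(p)$ is not decided, there are $q_a\in\mathcal Q(p)$ and $b\in U$ with $\beta=(\ell_a-\ell_b)(q_a)>0$. Then $\Delta_a(q)\ge s\beta$. Choose $s=16^kk\bar R/(\beta T)$, which is at most $1/2$ for small $\alpha$. The right side of (5) is at least $\log2$, and each divergence is at most $2s$. Thus $\mathbb E_pN\ge(\log2)/(2s)$.

*Degree 2.* Make the same choices with $q_a\in\mathcal Q_0(p)$. Then $S_cq$ and $S_cp$ have the same support. Let $\sigma$ be the smallest positive signal probability under $p$. Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}(S_cp\,\|\,S_cq)\le\frac{s^2\|S_cp-S_cq_a\|_2^2}{(1-s)\sigma}\le\frac{4s^2}\sigma.$$
Thus $\mathbb E_pN\ge\sigma(\log2)/(4s^2)$.

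*The logarithmic bound.* Choose $q_a\in\mathcal Q(p)$ with $\Delta_a(q_a)>0$. By continuity, some fixed $s<1$ gives $\Delta_a(q)>0$. For small $\alpha$, the right side of (5) is at least $\log(T/\bar R)/(4k)$, while the divergences are bounded by a constant.

There are finitely many choices of $a$, so one value of $\alpha$ works for all of them. ∎

### A.2 Proof of Theorem 3.6

Under $p^0$, the run is a function of the algorithm's random seed. Let $N_2$ and $N_3$ count the plays of actions 2 and 3 in that run. Put $N=N_2+N_3$, $r=\mathrm{Reg}(p^0)=\mathbb EN_3$, and $m=T/(32\bar R)$.

Let $q=(1-s,s,0)$ with $s=1/(2m)$. Given the seed, the run under $q$ coincides with the run under $p^0$ with probability $(1-s)^N$. Action 1 has gap $s$ under $q$, so
$$\bar R\ge s\,\mathbb E\big[(T-N)(1-s)^N\big]\ge\frac T{8m}\Pr(N\le m).$$
Hence $\Pr(N\le m)\le1/4$. Markov's inequality gives $\Pr(N_3>4r)\le1/4$. With probability at least $1/2$, therefore, $N>m$ and $N_3\le4r$.

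Given such a seed, the run under $p^\delta$ coincides with the run under $p^0$ with probability $(1-\delta)^{N_3}\ge e^{-8\delta r}$. Actions 2 and 3 have gap at least $\delta$ under $p^\delta$. Thus $\mathrm{Reg}(p^\delta)\ge\frac12\delta m\,e^{-8\delta r}$. ∎

## Appendix B: Supplementary Lemmas

**Lemma B.1.** *Let $W=U(q)$ for some $q$, or let $W=[k]$. The Pareto actions of the subgame $W$ are exactly $W\cap\Pi$. If the game is locally observable, so is the subgame.*

*Proof.* Only $W=U(q)$ needs an argument. Let $h(r)=(1-s)q+sr$. For small $s>0$,
$$U(h(r))=\arg\min_{c\in W}\ell_c(r)\quad\text{for all }r\in\mathcal P.$$
Writing $\mathcal C_c^W$ for the cells of the subgame, we get $h(\mathcal C_c^W)\subseteq\mathcal C_c\subseteq\mathcal C_c^W$ for $c\in W$. Cells of actions in $W$, and their intersections, thus have the same dimension in both games. This proves the first claim. It also shows that neighbors $a,b$ in the subgame are neighbors in the whole game.

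Let $c\in N_{ab}$. Since $q\in\mathcal C_a\cap\mathcal C_b$, we have $c\in W$. If $r\in\mathcal C_a^W\cap\mathcal C_b^W$, then $c\in U(h(r))$, so $r\in\mathcal C_c^W$. Hence $N_{ab}$ is contained in the corresponding set for the subgame, and local observability is inherited. ∎

**Lemma B.2.** *If $q$ lies in the relative interior of $\bigcap_{a\in A}\mathcal C_a$, then $\bar A=U(q)$.*

*Proof.* By definition, $\bar A\subseteq U(q)$. For $c\in U(q)$ and $a\in A$, the linear function $\ell_c-\ell_a$ is nonnegative on the intersection and vanishes at $q$. It therefore vanishes on the whole intersection. ∎

### B.1 Proof of Lemma 3.1

By Lemma B.2, Lemma B.1 applies to $W=\bar A$. Part 1 then follows from (F2).

For part 2, let $E$ consist of the subgame's Pareto actions and all of the subgame's sets $N_{ab}$. By (F1), every loss difference within $E$ is a linear combination of differences between neighbors. These lie in $\mathcal L(E)$ because the subgame is locally observable.

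For part 3, suppose first that the cells of $A$ have no common point. Then $\max_{a\in A}\Delta_a$ is bounded away from zero on $\mathcal P$ by compactness, which suffices.

Otherwise, the intersection of the cells is a nonempty polytope, defined within $\mathcal P$ by $\ell_a(q)\le\ell_b(q)$ for $a\in A$ and $b\in[k]$. Hoffman's (1952) bound states that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. It gives a point $q$ of the intersection with $\|p-q\|_1\le H\max_{a\in A}\Delta_a(p)$. For $c\in\bar A$ we have $\Delta_c(q)=0$, and $\Delta_c$ is 1-Lipschitz in $\|\cdot\|_1$. Take the largest constant over the finitely many sets $A$. ∎

### B.2 Proof of Lemma 3.2

Fix $p$ with $\nu(p)\le1$, and put $W=U(p)$. Let $X=[d]$ if $\nu(p)=0$, and $X=X(p)$ otherwise. Let $a$ witness that the corresponding set, $\mathcal Q(p)$ or $\mathcal Q_0(p)$, is decided.

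For $b\in A_p$, consider maximizing $(\ell_a-\ell_b)(q)$ over vectors $q\ge0$ supported on $X$, subject to $f(q)=f(p)$ for all $f\in\mathcal L(W)$. Since $\mathcal L(W)$ contains the constants, the feasible set is exactly the decided set. The optimal value is 0, attained at $p$. Linear programming duality gives $u_b\in\mathcal L(W)$ with $u_b(p)=0$ and $u_b\ge\ell_a-\ell_b$ on $X$.

If $\nu(p)=0$, set $v=0$. Otherwise set $v_c(y)=L\cdot\mathbb 1\{(S_cp)(y)=0\}$ for a constant $L>0$. Then $v(p)=0$, and $v\ge L$ outside $X(p)$. For large $L$, inequality (1) holds at every outcome. This gives a plan of degree at most $\nu(p)$ that is valid at $p$.

The nonnegative functions $v$ and $u_b+v-(\ell_a-\ell_b)$ have mean zero under $p$, so they vanish on its support. Let $p'$ have the same support and optimal set as $p$. Then $v(p')=0$ and $u_b(p')=(\ell_a-\ell_b)(p')=0$. Also $(\ell_c-\ell_a)(p')=0$ for $c\in W$. Hence the plan is valid at $p'$.

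Group the distributions by support and optimal set. There are finitely many groups. From each group with a member of degree at most 1, put the plan of a member of least degree in the library. ∎

### B.3 Proof of Proposition 2.1

Write $U=U(p)$. By Lemma B.1 and (F1),
$$\min_{c\in U}\ell_c(r)=\min_{a\in A_p}\ell_a(r)\quad\text{for every }r\in\mathcal P.\tag{6}$$

(1) If $p$ is regular, the differences within $A_p$ lie in $\mathcal L(U)$ and therefore vanish on $\mathcal Q(p)$. By (6), any action of $A_p$ witnesses that $\mathcal Q(p)$ is decided.

(2) For easy games, apply Lemma 3.1(2). If $|U|=1$, then $\bar A_p$ is a singleton, which is self-observable.

(3) Full support gives $\mathcal Q_0(p)=\mathcal Q(p)$. Suppose $\nu(p)\ne2$, with witness $a$. For each vector $z\perp\mathcal L(U)$, both $p+sz$ and $p-sz$ lie in $\mathcal Q(p)$ when $s>0$ is small. For $b\in U$, the function $\ell_a-\ell_b$ is nonpositive at both points and zero at $p$. It is thus orthogonal to every such $z$, and so lies in $\mathcal L(U)$.

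Conversely, suppose the differences within $U$ lie in $\mathcal L(U)$. To prove regularity it suffices to show that $\bar A_p=U$. Take $q$ with $A_p\subseteq U(q)$, and let $r=p+s(p-q)$, which lies in $\mathcal P$ for small $s>0$. The actions of $A_p$ tie at $r$. For $c\in U$ and $a\in A_p$, equation (6) gives
$$0\le(\ell_c-\ell_a)(r)=-s(\ell_c-\ell_a)(q).$$
Hence $c\in U(q)$, as required.

(4) Take neighbors $a,b$ with $\ell_a-\ell_b\notin\mathcal L(N_{ab})$, and a point $p$ in the relative interior of $\mathcal C_a\cap\mathcal C_b$. If this intersection lay in a facet of $\mathcal P$, then $\ell_a-\ell_b$ would vanish on that facet and have a strict sign in the interior of $\mathcal P$. This is impossible because both actions are Pareto. So $p$ has full support. Lemma B.2 gives $U(p)=N_{ab}$, and part 3 gives $\nu(p)=2$. ∎
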